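# The Round Complexity of Function Tracking for Global Group Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A global fairness penalty based on the Maximum Mean Discrepancy (MMD) is not a sum over clients, but it becomes one when its witness function is frozen. We ask how many of these frozen problems must be solved to reach the *global* optimum of the penalized objective over an arbitrary hypothesis class. We determine this number for every continuous kernel, up to universal constants, as an explicit sum over Kolmogorov widths. It is attained by a tuning-free scheme that only ever broadcasts the witness of a mixture of earlier models. For the energy distance, the optimal error after $T$ rounds is $\Theta(T^{-2})$, whereas conditional gradient methods guarantee $O(T^{-1})$. The kernel change caused by the Laplace mechanism turns the rate into $\Theta(T^{-4})$, and the one caused by the Gaussian mechanism turns it into $\exp(-\Theta(\sqrt{T\ln T}))$.

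## 1 INTRODUCTION

Rychener, Kuhn and Hu (2025) prove that no distributional fairness regularizer splits into client-wise terms. Their remedy is *function tracking*. The server broadcasts the MMD witness function of the current model, and the clients treat this function as fixed. The resulting *tracked problem* is an ordinary federated learning problem. If the model moves only a little between broadcasts, the method converges to a stationary point. The same authors show that adding privacy noise to the shared scores amounts to changing the kernel.

Every new witness requires the clients to disclose scores, so one would like to refresh it rarely and train thoroughly in between. This suggests a quantitative version of their impossibility result.

> *How many tracked problems does it take to solve the globally fair learning problem, and how does the answer depend on the kernel?*

We call one broadcast, followed by one solution of the tracked problem, a *round*. The goal is a mixture of the returned models whose objective value is within $\lambda\delta^2$ of optimal, where $\lambda$ is the regularization weight. Let $d_n$ be the $n$-th Kolmogorov width of the set of all witness functions, and put $\rho_j=d_{j-1}/\sqrt j$. We show that the answer is

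$$
\Lambda(\delta)=\sum_{j\ge1:\ \rho_j\ge\delta}\Big(1+\ln\frac{\rho_j}{\delta}\Big).\tag{1}
$$

Our contributions are (1) a scheme that needs $O(1+\Lambda(\delta))$ rounds, even if the solver only matches the predictor we compete with, (2) a matching lower bound for every kernel, and (3) a lower bound for *exact* solvers. The last bound loses at most a factor $\ln\ln(1/\delta)$ in general and only a constant for the kernels in Table 1.

**Table 1:** Rounds needed for error $\lambda\delta^2$. The kernel and the noise level are fixed, and $L=\ln(1/\delta)\to\infty$.

| Kernel | Privacy noise | Earlier methods (Section 2) | Optimal |
|---|---|---|---|
| Energy or Laplacian | none | $O(\delta^{-2})$ | $\Theta(\delta^{-1})$ |
| Energy or Laplacian | Laplace | $O(\delta^{-2/3}L)$ | $\Theta(\delta^{-1/2})$ |
| Energy or Laplacian | Gaussian | $O(L^2/\ln L)$ | $\Theta(L^2/\ln L)$ |
| Gaussian | none or either | $O(L^2/\ln L)$ | $\Theta(L^2/\ln L)$ |

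**Notation.** The kernel $\kappa$ is continuous and positive semidefinite on the score range $[0,1]$. Its reproducing kernel Hilbert space is $\mathbb H$, with norm $\|\cdot\|$. The symbols $\lesssim$ and $\asymp$ hide universal constants, except in Corollary 5.5 and its proof, where the constants depend on the kernel.

## 2 RELATED WORK

**Group Fairness.** MMD penalties are used by Prost et al. (2019) and Rychener et al. (2022). Agarwal et al. (2018, 2019) reduce fairness-constrained learning to a sequence of unconstrained problems and output a mixture of the solutions. Our oracle model follows theirs. Their number of oracle calls is quadratic in the inverse accuracy. Xue and Yu (2026) study the statistical cost of fairness and privacy in federated classification.

**Optimization with Linear Oracles.** The tracked problem is a linear minimization oracle. The method of Frank and Wolfe (1956), which is closely related to kernel herding (Bach et al., 2012), therefore needs $O(\delta^{-2})$ rounds. This is optimal over arbitrary bounded sets in a Hilbert space (Jaggi, 2013). Alternatively, one can project onto $n$ dimensions with $d_n\lesssim\delta$ and solve the dual by cutting planes in $O(n\ln(1/\delta))$ rounds (Nemirovski and Yudin, 1983). The better of these two bounds is the best earlier guarantee we know of, and it is the one shown in Table 1.

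Faster rates on compact sets are known in other models. The orthogonal greedy algorithm attains them with signed coefficients (Siegel and Xu, 2022), which do not define a mixture of predictors. Kernel thinning and recombination (Dwivedi and Mackey, 2021; Hayakawa et al., 2022) compress a distribution that is already available, whereas here the optimal mixture must be discovered.

**Techniques.** Our scheme combines centroid cuts (see Bertsimas and Vempala, 2004) with annealing of log-concave distributions (Kalai and Vempala, 2006; Bubeck and Eldan, 2015). Those analyses pay for the ambient dimension. The new step is to use the MMD penalty itself as a Gaussian reference measure and to pay only for the variance that the cuts remove from it. Our lower bounds use resisting oracles in the style of Nemirovski and Yudin (1983), together with a selection argument from Bourgain and Tzafriri (1987).

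## 3 FAIR FEDERATED LEARNING WITH FROZEN WITNESSES

Let $X$, $Y$ and $A\in\{0,1\}$ be the features, the target and the protected attribute. Their distribution is $\mathbb P=\sum_k\nu_k\mathbb P_k$, where $\mathbb P_k$ belongs to client $k$. Let $\mathcal H$ be any class of models with values in $[0,1]$. A model $h$ has a finite task loss $\ell(h)$, which is an expectation under $\mathbb P$, and the witness

$$
C_h=\mathbb E[\kappa(\cdot,h(X))\mid A=0]-\mathbb E[\kappa(\cdot,h(X))\mid A=1]\in\mathbb H .
$$

The MMD between the score distributions of the two groups is $\|C_h\|$. A *mixture* $\pi$ draws one of finitely many models independently for each input, so $\ell(\pi)$ and $C_\pi$ are the corresponding averages. For $\lambda>0$, the fair objective and the tracked objective with frozen function $w\in\mathbb H$ are

$$
F(\pi)=\ell(\pi)+\lambda\|C_\pi\|^2,\qquad J(\pi;w)=\ell(\pi)+2\lambda\langle w,C_\pi\rangle .
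$$

Since $\langle w,C_h\rangle=\mathbb E[w(h(X))\mid A=0]-\mathbb E[w(h(X))\mid A=1]$, the tracked objective is a weighted sum over clients once the global group proportions are known. Completing the square gives

$$
J(\pi;w)-\lambda\|w\|^2\le F(\pi)\qquad\text{for all }\pi,w.\tag{2}
$$

**Definition 3.1 (Round Complexity).** In round $t$, a deterministic *scheme* chooses $w_t\in\mathbb H$, a *solver* returns $h_t\in\mathcal H$, and the scheme observes $\ell(h_t)$ and $C_{h_t}$. After $T$ rounds the scheme outputs a mixture $\hat\pi$ of $h_1,\dots,h_T$. The solver *matches* a mixture $\pi^\circ$, unknown to the scheme, if $J(h_t;w_t)\le J(\pi^\circ;w_t)$ for all $t$.

We write $T(\delta)$ for the least $T$ for which some scheme guarantees

$$F(\hat\pi)\le F(\pi^\circ)+\lambda\delta^2$$

for every learning problem, every $\pi^\circ$ and every solver that matches $\pi^\circ$. We define $T_{\rm ex}(\delta)$ in the same way for *exact* solvers, which minimize $J(\cdot\,;w_t)$ over $\mathcal H$.

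An exact solver matches every mixture. Hence $T_{\rm ex}(\delta)\le T(\delta)$, and with an exact solver the guarantee is global optimality up to $\lambda\delta^2$.

All witnesses lie in the compact, convex and symmetric set

$$
\mathcal W=\Big\{\textstyle\int\kappa(\cdot,z)\,(P-Q)(\mathrm dz):\ P,Q\text{ probability measures on }[0,1]\Big\}.
$$

Its Kolmogorov widths are $d_n=\inf_{\dim U\le n}\sup_{x\in\mathcal W}\operatorname{dist}(x,U)$, where $U$ ranges over subspaces of $\mathbb H$. We assume $d_0>0$. The numbers $\rho_j=d_{j-1}/\sqrt j$ are nonincreasing, and $n(\delta)=\#\{j:\rho_j\ge\delta\}$ is the number of terms in (1).

**Theorem 3.2 (Round Complexity of Function Tracking).** *For every kernel, every $\lambda>0$ and every $0<\delta\le d_0$,*

$$
T(\delta)\asymp1+\Lambda(\delta)\qquad\text{and}\qquad \frac{1+\Lambda(\delta)}{1+\ln(1+\ln(d_0/\delta))}\lesssim T_{\rm ex}(\delta)\lesssim1+\Lambda(\delta).
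$$

## 4 ALGORITHM DESIGN

Broadcasting the witness of the latest model fails once the tracked problems are solved to optimality. Consider three models with equal losses and witnesses $x$, $0$ and $-x$. The best response to $x$ is $-x$ and vice versa, so the iterates alternate between two opposite biases. This is the two-cycle familiar from self-consistent field iterations (Cancès and Le Bris, 2000). It does not contradict the small-step theorem of Rychener et al. (2025).

The example also shows why mixtures are needed. If the loss of the fair model is raised slightly, no exact solver ever returns it.

Our server therefore keeps all earlier models $h_1,\dots,h_t$. Let $M(w)=\min_{i\le t}J(h_i;w)$, and let $m$ be the least value of $F$ over mixtures of these models. Let $V\subseteq\mathbb H$ be a finite-dimensional subspace containing their witnesses. For an inverse temperature $\beta>0$, let $W$ be the random element of $V$ with density proportional to

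$$
\exp\big(\beta\,[M(w)-\lambda\|w\|^2]\big).\tag{3}
$$

The *Gibbs mixture* $\pi_\beta$ gives $h_i$ the probability that $i$ is the smallest index attaining the minimum in $M(W)$. We also define

$$
D_\beta=\dim V-2\beta\lambda\operatorname{tr}\operatorname{Cov}(W),
$$

which measures the variance that $M$ removes from the Gaussian factor in (3). Enlarging $V$ only adds independent Gaussian coordinates. It leaves $\pi_\beta$, $D_\beta$ and $\mathbb EM(W)$ unchanged, and in particular $D_\beta\le t$.

**Lemma 4.1 (Gibbs Mixture).** *We have $\mathbb EW=C_{\pi_\beta}$ and*

$$
\mathbb EM(W)-\lambda\|C_{\pi_\beta}\|^2=F(\pi_\beta)-D_\beta/\beta\le m\le F(\pi_\beta).
$$

> **Algorithm 1: Annealed Function Tracking**
>
> 1. Broadcast $w_1=0$, receive $h_1$, and set $\beta=1/(\lambda d_0^2)$.
> 2. For $t=2,\dots,T$:
>    - Form $M$, $W$ and $\pi_\beta$ from $h_1,\dots,h_{t-1}$.
>    - Broadcast $w_t=C_{\pi_\beta}$ and receive $h_t$.
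>    - If $J(h_t;w_t)>\mathbb EM(W)-1/\beta$, double $\beta$.
> 3. Output the mixture $\hat\pi$ of $h_1,\dots,h_T$ that minimizes $F$.

The clients receive the same kind of object as in the original scheme, namely the witness of a predictor. The server needs only the losses and the Gram matrix of the witnesses. It uses neither $\delta$ nor any width other than $d_0$.

## 5 ANALYSIS OF ALGORITHM 1

### 5.1 Convergence Analysis

**Theorem 5.1 (Convergence of Algorithm 1).** *There is a universal constant $c_0$ such that, whichever models are returned, $T\ge c_0(1+\Lambda(\delta))$ implies*

$$
F(\hat\pi)\le B+\lambda\delta^2,\qquad\text{where }B=\max_{t\le T}\big\{J(h_t;w_t)-\lambda\|w_t\|^2\big\}.
$$

*If the solver matches $\pi^\circ$, then $B\le F(\pi^\circ)$.*

The proof follows the normalizing constant of (3). Each round either reduces it by a constant factor or certifies that the current gap is at most $(D_\beta+1)/\beta$. The total cost of the temperature changes is an integral of $D_\beta$, which the next lemma controls.

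**Lemma 5.2 (Removed Variance).** *For any list of at most $T$ models and any $n\ge0$,*

$$
D_\beta\le n+4T^{2/3}(2\beta\lambda d_n^2)^{1/6}.
$$

Theorem 5.1 holds for any sequence of pairs in $\mathbb R\times\mathcal W$, so estimation errors do not accumulate. Witnesses built from finite score sets lie in $\mathcal W$. Suppose they have error at most $\zeta$, the reported losses have error at most $\eta$, and the solver matches $\pi^\circ$ up to $\eta$. As $\|w_t\|\le d_0$, the computed $B$ is at most $F(\pi^\circ)+2\eta+2\lambda d_0\zeta$, and the computed $F$ is off by at most $\eta+2\lambda d_0\zeta$. Hence

$$F(\hat\pi)\le F(\pi^\circ)+\lambda\delta^2+3\eta+4\lambda d_0\zeta .$$

### 5.2 Lower Bounds

Both lower bounds hold for least-squares problems in which $\pi^\circ$ is a single, perfectly fair model.

**Theorem 5.3 (Matching Solvers).** *We have $T(\delta)\ge1+\frac25\Lambda(8\delta)$.*

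**Theorem 5.4 (Exact Solvers).** *If $\rho_N\ge16\delta$, then $T_{\rm ex}(\delta)>\lceil N/2\rceil\,\lfloor\log_{16}(\rho_N/\delta)\rfloor$.*

### 5.3 Differential Privacy

Suppose the squared MMD equals $\int_{\mathbb R}|\hat P(\omega)-\hat Q(\omega)|^2S(\omega)\,\mathrm d\omega$, where $\int\min(1,\omega^2)S(\omega)\,\mathrm d\omega<\infty$. The energy distance has $S\propto\omega^{-2}$, and the Laplacian kernel has $S\asymp(1+\omega^2)^{-1}$.

By Proposition 5.2 of Rychener et al. (2025), noise on the shared scores convolves a translation-invariant kernel with the noise distribution. We apply the same convolution to the function $-|x-y|$ that defines the energy distance. In both cases $S$ is multiplied by the characteristic function of the noise. This factor is $(1+b^2\omega^2)^{-1}$ for the Laplace mechanism and $e^{-b^2\omega^2/2}$ for the Gaussian mechanism with scale $b$.

**Corollary 5.5 (Effect of the Kernel).** *The following hold as $\delta\to0$.*

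*(a) Let $s>1/2$. If $S(\omega)\gtrsim(1+\omega^2)^{-s}$ for all $\omega$ and $S(\omega)\lesssim|\omega|^{-2s}$ for $|\omega|\ge1$, then*
$$T(\delta)\asymp T_{\rm ex}(\delta)\asymp\delta^{-1/s}.$$

*(b) If $S\gtrsim1$ on $[-1,1]$ and $S(\omega)\lesssim e^{-c\omega^2}$ for $|\omega|\ge1$ and some $c>0$, then*
$$T(\delta)\asymp T_{\rm ex}(\delta)\asymp\frac{\ln^2(1/\delta)}{\ln\ln(1/\delta)}.$$

This gives Table 1. In case (a) the optimal error after $T$ rounds is $\Theta(\lambda T^{-2s})$, and the Laplace mechanism raises $s$ by one. The privatized objective thus takes polynomially fewer rounds, because its penalty is less sensitive to fine differences between the groups.

## 6 CONCLUSIONS

The number of client-decomposable problems needed for global MMD fairness is determined by the widths of the kernel, and tracking the witness of a Gibbs mixture attains it.

The results have four limitations. First, we count witness broadcasts, and one tracked problem may itself require many model exchanges. Second, the server is assumed to compute expectations under the log-concave density (3) exactly, and we have not optimized the large constant $c_0$. Third, Corollary 5.5 concerns the objective that privacy noise induces and is not an end-to-end privacy analysis. Finally, for exact solvers and irregular kernels, we do not know whether the doubly logarithmic gap in Theorem 3.2 can be closed.

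# Appendix

Replacing $\ell$ by $\ell/\lambda$ and $\beta$ by $\beta\lambda$, we assume $\lambda=1$ throughout.

## A Auxiliary Results

We use three published results.

- **Grünbaum's inequality** (see Lovász and Vempala, 2007). Under a log-concave probability density on $\mathbb R^p$, every closed half-space containing the mean has probability at least $1/e$.
- **Šidák's inequality** (Šidák, 1967). A centered Gaussian vector $(G_i)$ satisfies $\Pr[\,|G_i|\le u\ \forall i\,]\ge\prod_i\Pr[\,|G_i|\le u\,]$.
- **The Sauer–Shelah lemma** (Sauer, 1972), in the following special case. A subset of $\{\pm1\}^N$ with more than $2^{N-1}$ elements projects onto all of $\{\pm1\}^I$ for some index set $I$ of size $\lceil N/2\rceil$.

**Lemma A.1 (Change of Scale).** *We have $1+\Lambda(\delta)\lesssim1+\Lambda(16\delta)$.*

*Proof.* Let $N=n(16\delta)$. Then $d_N<16\delta\sqrt{N+1}$, so $\rho_j<16\delta\sqrt{(N+1)/j}$ for $j>N$. Hence $n(\delta)\le256(N+1)$. Passing from $16\delta$ to $\delta$ increases each existing term of (1) by $\ln16$, and each new term is at most $1+\ln16$. The claim follows because $N\le\Lambda(16\delta)$. ∎

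**Lemma A.2 (Realization).** *Any finite list of pairs $(\ell_i,x_i)\in\mathbb R\times\frac12\mathcal W$ arises as the losses and witnesses of the models in a least-squares problem, up to a common additive constant in the losses.*

*Proof.* On every client, let $A$, $Y$ and $R$ be independent and uniform on $\{0,1\}$, $\{\pm b\}$ and $[0,1]$, and let $X=(A,Y,R)$. Write $x_i=\frac12\int\kappa(\cdot,z)(P_0-P_1)(\mathrm dz)$.

The model $h_i$ uses $R$ as a random seed. With probability $1/2$ it outputs a draw from $P_A$. Otherwise it outputs a bit that agrees with $\mathbf 1[Y>0]$ with probability $(1+\tau_i)/2$. This bit is uniform in both groups, so $C_{h_i}=x_i$, and $\mathbb E h_i(X)^2$ does not depend on $\tau_i$. The squared loss is $b^2+\mathbb Eh_i(X)^2-b\tau_i/2$. For large $b$, some $\tau_i\in[-1,1]$ makes it equal to $b^2+\ell_i$. ∎

A common constant in the losses affects neither the solver nor the optimality gap, so we omit it below.

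## B Proofs

### B.1 Proofs of Section 4

**Proof of Lemma 4.1.** Let $i(w)$ be the minimizing index in $M(w)$, and write $C_i=C_{h_i}$. The exponent in (3) is locally Lipschitz with gradient $2\beta(C_{i(w)}-w)$ almost everywhere, and the density has Gaussian tails. Integration by parts gives

$$
\mathbb E[C_{i(W)}-W]=0,\qquad 2\beta\,\mathbb E\langle W-\mathbb EW,\ C_{i(W)}-W\rangle=-\dim V .
$$

The first identity says that $\mathbb EW=C_{\pi_\beta}$. The second says that $2\beta\,\mathbb E\langle W-\mathbb EW,C_{i(W)}\rangle=-D_\beta$. Therefore

$$
\mathbb EM(W)=\ell(\pi_\beta)+2\,\mathbb E\langle W,C_{i(W)}\rangle=\ell(\pi_\beta)+2\|C_{\pi_\beta}\|^2-D_\beta/\beta,
$$

which is the claimed equality. Since $M$ is concave, $\mathbb EM(W)\le M(C_{\pi_\beta})$. By (2), $M(w)-\|w\|^2\le m$ for every $w$. These two facts give the first inequality. The second holds by the definition of $m$. ∎

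### B.2 Proofs of Section 5.1

**Proof of Lemma 5.2.**

*Part 1: Short Vectors.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$, where $p\le T$. Let $f(\xi)=\max_i(c_i+\langle v_i,\xi\rangle)$ be a maximum of at most $T$ affine functions with $\|v_i\|\le a$. We claim that the probability measure $\mu\propto e^{-f}\gamma$ satisfies

$$
p-\operatorname{tr}\operatorname{Cov}(\mu)\le4T^{2/3}a^{1/3}.\tag{4}
$$

The case $a=0$ is trivial. Otherwise put $u=(T/a)^{1/3}$. The right side of (4) equals $4T/u$, so we may assume $u\ge2$.

Let $\xi_0$ minimize $f(\xi)+\|\xi\|^2/2$. Then $-\xi_0\in\partial f(\xi_0)$, and so $\|\xi_0\|\le a$. The translate $\mu'$ of $\mu$ by $-\xi_0$ is proportional to $e^{-g}\gamma$, where

$$
g(\xi)=f(\xi_0+\xi)-f(\xi_0)+\langle\xi_0,\xi\rangle,\qquad 0\le g(\xi)\le\max_i\langle v_i+\xi_0,\xi\rangle .
$$

We have $\|v_i+\xi_0\|\le2a$. Restricting to the event that $|\langle v_i+\xi_0,\xi\rangle|\le2au$ for all $i$, the inequalities of Šidák and Chebyshev give

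$$
\int e^{-g}\,\mathrm d\gamma\ge e^{-2au}(1-u^{-2})^T\ge e^{-2au-2T/u^2}=e^{-4T/u^2}.
$$

Since $g\ge0$, it follows that $\mathrm d\mu'/\mathrm d\gamma\le e^{4T/u^2}$, and hence $\mathrm{KL}(\mu'\|\gamma)\le4T/u^2$.

Let $s_1,\dots,s_p$ be the eigenvalues of $\operatorname{Cov}(\mu)$. Gaussians maximize entropy for a given covariance, so

$$
\mathrm{KL}(\mu'\|\gamma)\ge\tfrac12\sum_j(s_j-1-\ln s_j)\ge\tfrac14\sum_j(1-s_j)_+^2 .
$$

By Cauchy–Schwarz, $\sum_j(1-s_j)\le\sqrt{16pT}/u\le4T/u$. This proves (4).

*Part 2: Splitting off $n$ Dimensions.* Fix $r>d_n$ and a subspace $U$ with $\dim U\le n$ and $\operatorname{dist}(C_i,U)\le r$ for all $i$. Let $U'$ be spanned by the projections of the $C_i$ onto $U^\perp$, so that $\dim U'\le T$. Take $V=U\oplus U'$ and write $W=W_U+W_{U'}$.

Conditionally on $W_U$, the vector $\sqrt{2\beta}\,W_{U'}$ has a distribution as in Part 1, with $a=\sqrt{2\beta}\,r$. Also, $\operatorname{Cov}(W_{U'})\succeq\mathbb E\operatorname{Cov}(W_{U'}\mid W_U)$. Thus

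$$
D_\beta\le n+\mathbb E\big[\dim U'-2\beta\operatorname{tr}\operatorname{Cov}(W_{U'}\mid W_U)\big]\le n+4T^{2/3}(2\beta r^2)^{1/6}.
$$

Letting $r\downarrow d_n$ completes the proof. ∎

**Proof of Theorem 5.1.** The last assertion follows from (2). For the first, suppose that $F(\hat\pi)>B+\delta^2$ after $T$ rounds. We show that $T\lesssim1+\Lambda$, where $\Lambda=\Lambda(\delta)$.

The value $m$ can only decrease as models are added, so $m>B+\delta^2$ throughout the run. After the first round, $m\le\ell(h_1)+d_0^2\le B+d_0^2$. Hence $\delta<d_0$, and the first term of (1) gives $\ln(d_0/\delta)\le\Lambda$.

*Part 1: The Potential.* For the current list of models and $p=\dim V$, let

$$
Z(\beta)=\int_V e^{\beta M(w)}\,\gamma_\beta(\mathrm dw),
$$

where $\gamma_\beta$ is the centered Gaussian measure with variance $1/(2\beta)$ in each direction. This number does not depend on $V$, and adding a model cannot increase it. The density of $\gamma_\beta$ is a constant times $\beta^{p/2}e^{-\beta\|w\|^2}$, so Lemma 4.1 yields

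$$
\frac{\mathrm d\ln Z}{\mathrm d\ln\beta}=\frac p2+\beta\,\mathbb E\big[M(W)-\|W\|^2\big]=\beta F(\pi_\beta)-\frac{D_\beta}2 .
$$

The same lemma gives $0\le\beta(F(\pi_\beta)-m)\le D_\beta$. Consequently,

$$
\Big|\frac{\mathrm d(\ln Z-\beta m)}{\mathrm d\ln\beta}\Big|\le\frac{D_\beta}2\le\frac{\bar D(\beta)}2,\qquad \bar D(\beta):=\min_{n\ge0}\big\{n+4T^{2/3}(2\beta d_n^2)^{1/6}\big\},\tag{5}
$$

where the second inequality is Lemma 5.2. The function $\bar D$ is nondecreasing. By dominated convergence, $\ln Z-\beta m\to0$ as $\beta\downarrow0$.

Our potential is $\Psi=\ln Z(\beta)-\beta B$, evaluated at the current list and the current $\beta$. After the first round, $\ln Z=\beta F(h_1)$, so $\Psi\le\beta d_0^2=1$.

*Part 2: Rounds That Keep $\beta$.* Let $V$ contain $C_{h_t}$ as well. Consider the measure

$$\beta e^{\beta y}\,\mathbf 1[y\le M(w)]\,\gamma_\beta(\mathrm dw)\,\mathrm dy\qquad\text{on }V\times\mathbb R.$$

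It is log-concave, its total mass is $Z(\beta)$, and its centroid is $(w_t,\ \mathbb EM(W)-1/\beta)$. Adding $h_t$ to the list removes the half-space $\{y\ge J(h_t;w)\}$, up to a null set. If $\beta$ is not doubled, this half-space contains the centroid. By Grünbaum's inequality, $\Psi$ decreases by at least $-\ln(1-1/e)>0.45$.

*Part 3: Rounds That Double $\beta$.* Here $m$, $Z$ and $D_\beta$ refer to the list before $h_t$ is added. The doubling condition and Lemma 4.1 give

$$
B\ge J(h_t;w_t)-\|w_t\|^2>F(\pi_\beta)-\frac{D_\beta+1}\beta\ge m-\frac{D_\beta+1}\beta .\tag{6}
$$

Since $m-B>\delta^2$ and $D_\beta\le T-1$, doubling occurs only when $\beta<T/\delta^2$. Thus $\beta\le\beta^*:=2T/\delta^2$ throughout the run. The number $N_2$ of doubling rounds satisfies

$$N_2\le1+\log_2(Td_0^2/\delta^2)\lesssim1+\ln T+\Lambda .$$

By (5) and (6), a doubling round increases $\Psi$ by at most

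$$
\beta(m-B)+\frac12\int_\beta^{2\beta}\bar D(b)\frac{\mathrm db}b\ \le\ 1+2\int_\beta^{2\beta}\bar D(b)\frac{\mathrm db}b .
$$

The last step uses the monotonicity of $\bar D$ and $1/\ln2+1/2<2$.

*Part 4: Counting the Rounds.* Put $\mathcal I=\int_0^{\beta^*}\bar D(b)\,\mathrm db/b$. At the end of the run, $m>B$ and (5) imply $\Psi\ge\ln Z-\beta m\ge-\mathcal I/2$. The intervals $(\beta,2\beta)$ of different doubling rounds are disjoint. Hence the number $N_1=T-1-N_2$ of rounds that keep $\beta$ satisfies

$$
0.45\,N_1\le1+N_2+\tfrac52\mathcal I .
$$

To bound $\mathcal I$, substitute $b=\beta^*e^{-4x}$ with $x\ge0$, and choose $n=n(\delta e^x)$ in (5). Then

$$d_n^2<(n+1)\delta^2e^{2x}\le(1+\Lambda)\delta^2e^{2x},\qquad\text{so}\qquad 2bd_n^2\le4T(1+\Lambda)e^{-2x}.$$

Moreover, $\int_0^\infty n(\delta e^x)\,\mathrm dx=\sum_{j\le n(\delta)}\ln(\rho_j/\delta)\le\Lambda$. Therefore

$$
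\mathcal I\le4\int_0^\infty\Big[n(\delta e^x)+4T^{2/3}\big(4T(1+\Lambda)\big)^{1/6}e^{-x/3}\Big]\mathrm dx\le4\Lambda+61\,T^{5/6}(1+\Lambda)^{1/6}.
$$

Altogether, $T\lesssim1+\Lambda+\ln T+T^{5/6}(1+\Lambda)^{1/6}$, which forces $T\lesssim1+\Lambda$. ∎

### B.3 Proofs of Section 5.2

In both proofs, $\pi^\circ$ is a model $h^\circ$ with loss $0$ and witness $0$. Thus $F(h^\circ)=0$ and $J(h^\circ;\cdot)=0$. We specify every other model through the affine function $J(h;\cdot)$ and realize it by Lemma A.2. The adversary has finitely many possible answers, so the constant $b$ in that lemma can be fixed in advance. By (2), every output satisfies

$$
F(\hat\pi)\ge\min_tJ(h_t;w^*)-\|w^*\|^2\qquad\text{for all }w^*\in\mathbb H.\tag{7}
$$

**Proof of Theorem 5.3.** Let $N=n(8\delta)$. At least one round is always needed, so assume $N\ge1$. Choose $x_1,\dots,x_N\in\frac12\mathcal W$ successively, with $x_j$ at distance at least $d_{j-1}/2$ from the span of its predecessors. Let $f_1,\dots,f_N$ be their Gram–Schmidt orthonormalization. Put

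$$
k_j=\Big\lfloor\log_2\frac{d_{j-1}}{4\delta\sqrt N}\Big\rfloor .
$$

We have $k_j\ge1$ because $d_{j-1}\ge d_{N-1}\ge8\delta\sqrt N$.

The solver constructs $w^*=\sum_ju_jf_j$ with $|u_j|\le\delta/\sqrt N$ in $N$ phases. At the start of phase $j$, the numbers $u_1,\dots,u_{j-1}$ are fixed. The value $z=\langle w^*,x_j\rangle$ then depends only on $u_j$, and it ranges over an interval of length at least $\delta d_{j-1}/\sqrt N$.

Phase $j$ lasts $k_j$ rounds. In each of them, let $c$ be the midpoint of the current interval, and choose a sign $\epsilon$ with $\epsilon(\langle w_t,x_j\rangle-c)\le0$. The solver returns the model with

$$
J(h_t;w)=2\epsilon(\langle w,x_j\rangle-c),
$$

which matches $h^\circ$ at $w_t$. It then keeps the half of the interval on which $\epsilon(z-c)\ge0$. At the end of the phase, it fixes $u_j$ so that $z$ is the midpoint of the remaining interval.

That interval has length at least $2^{-k_j}\delta d_{j-1}/\sqrt N\ge4\delta^2$. Hence $J(h_t;w^*)\ge4\delta^2$ for every returned model. As $\|w^*\|\le\delta$, (7) gives $F(\hat\pi)\ge3\delta^2$. Thus $T(\delta)\ge1+\sum_jk_j$. Finally, using $\sum_{j\le N}\ln(N/j)\le N\le\sum_jk_j$,

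$$
\Lambda(8\delta)=\sum_{j\le N}\Big(1+\ln\frac{d_{j-1}}{8\delta\sqrt N}+\frac12\ln\frac Nj\Big)\le\frac32N+\sum_jk_j\le\frac52\sum_jk_j .\qquad∎
$$

**Proof of Theorem 5.4.**

*Part 1: Finding a Cube.* Choose $x_1,\dots,x_N\in\frac12\mathcal W$ to maximize the determinant of their Gram matrix $G$. The maximum is positive since $d_{N-1}>0$. By maximality, each $x_i$ has distance at least $d_{N-1}/2$ from the span of the others. Thus $(G^{-1})_{ii}\le4/d_{N-1}^2$ and $\operatorname{tr}G^{-1}\le4/\rho_N^2$.

The least squared norm of a $w$ with $\langle w,x_i\rangle=z_i$ for all $i$ is $z^\top G^{-1}z$. Its average over $z\in\{\pm1\}^N$ is $\operatorname{tr}G^{-1}$, so it is at most $8/\rho_N^2$ for more than half of the sign vectors. By the Sauer–Shelah lemma and convexity, there is a set $I$ of $\lceil N/2\rceil$ indices such that

$$
\text{every }z\in[-1,1]^I\text{ equals }(\langle w,x_i\rangle)_{i\in I}\text{ for some }w\text{ with }\|w\|^2\le8/\rho_N^2.\tag{8}
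$$

*Part 2: The Adversary.* Put $k=\lfloor\log_{16}(\rho_N/\delta)\rfloor$, $q=16^{1-k}$ and $r=q\rho_N^2/128$. Each $i\in I$ has a center $c_i$ and a level $l_i$, both initially $0$. The index $i$ is *open* while $l_i<k$. Define its envelope

$$
E_i(w)=4^{-l_i}\big(|\langle w,x_i\rangle-c_i|+4^{-l_i}r\big).
$$

In round $t\le k|I|$, choose an open $i$ that maximizes $E_i(w_t)$, and a sign $\epsilon$ with $\epsilon(\langle w_t,x_i\rangle-c_i)\ge0$. Create the model $h$ with

$$
J(h;w)=-2\cdot4^{-l_i}\big(\epsilon(\langle w,x_i\rangle-c_i)+4^{-l_i}r\big).
$$

Then replace $c_i$ by $c_i-3\epsilon4^{-l_i}r$ and increase $l_i$ by one. Return a model that minimizes $J(\cdot\,;w_t)$ among those created so far. The class $\mathcal H$ consists of $h^\circ$ and all created models.

*Part 3: The Answers Are Exact.* An update at level $l$ does not increase $E_i$ anywhere, because

$$4^{-l-1}\big(|z-c|+3\cdot4^{-l}r+4^{-l-1}r\big)\le4^{-l}\big(|z-c|+4^{-l}r\big).$$

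A newly created model satisfies $J(h;\cdot)\ge-2E_i(\cdot)$, with equality at the current query, where $E_i$ is the envelope before the update. Any later model uses an index that is open in round $t$. Hence no later model is better at $w_t$ than the model created in round $t$. The value of that model at $w_t$ is negative, so $h^\circ$ is not better either. Every answer therefore minimizes $J(\cdot\,;w_t)$ over all of $\mathcal H$.

*Part 4: The Gap.* The final centers satisfy $|c_i^*|\le4r$. By (8), some $w^*$ has $\langle w^*,x_i\rangle=c_i^*$ for all $i\in I$ and $\|w^*\|^2\le128r^2/\rho_N^2$.

Consider a model created at level $l$ with center $c$ and sign $\epsilon$. The center then moves by $-3\epsilon4^{-l}r$, and all its later moves total at most $4^{-l}r$. So $\epsilon(c_i^*-c)\le-2\cdot4^{-l}r$, and $J(h;w^*)\ge2\cdot16^{-l}r\ge2qr$. By (7) and $q\rho_N\ge16\delta$,

$$
F(\hat\pi)\ge2qr-\frac{128r^2}{\rho_N^2}=\frac{q^2\rho_N^2}{128}\ge2\delta^2 .
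$$

Thus $k|I|$ rounds do not suffice. ∎

### B.4 Proof of Theorem 3.2

The upper bounds follow from Theorem 5.1. The lower bound on $T(\delta)$ follows from Theorem 5.3 and Lemma A.1.

Now let $T=T_{\rm ex}(\delta)\ge1$ and $L_0=1+\ln(d_0/\delta)$. For $j\le n(16\delta)$, Theorem 5.4 gives $j\le2T$ and $\ln(\rho_j/\delta)\le12T/j$. The $j$-th term of $\Lambda(16\delta)$ is therefore at most $\min(L_0,12T/j)$. Hence

$$
\Lambda(16\delta)\le\int_0^{2T}\min(L_0,12T/x)\,\mathrm dx\le12T(1+\ln L_0),
$$

and Lemma A.1 completes the proof. ∎

### B.5 Proofs of Section 5.3

**Proof of Corollary 5.5.** We identify a signed measure $\sigma$ of mass zero with its image in $\mathbb H$, so that $\|\sigma\|^2=\int|\hat\sigma|^2S$. It lies in $\mathcal W$ if its total variation is at most $2$.

Suppose $2n$ elements of $\mathcal W$ have a Gram matrix with smallest eigenvalue $g$. Their squared distances to any $n$-dimensional subspace then sum to at least $ng$, so

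$$
d_n^2\ge g/2.\tag{9}
$$

*(a)* Fix an integer $q\ge2$ with $q>s$. Split $[0,1]$ into $N$ equal intervals, and interpolate by polynomials at $q$ equispaced nodes in each. The interpolation error for $z\mapsto e^{\mathrm i\omega z}$ is $\lesssim\min(1,|\omega/N|^q)$. The adjoint of the interpolation map sends $P-Q$ to a measure of mass zero on the nodes. Hence

$$
d_{qN}^2\lesssim\int\min(1,|\omega/N|^{2q})\,S(\omega)\,\mathrm d\omega\lesssim N^{1-2s}.
$$

Conversely, fix a smooth $\phi\ne0$ supported in $(0,1)$ with $\int\phi=0$ and $\int|\phi|\le2$. The measures $\sigma_j=N\phi(Nz-j)\,\mathrm dz$, $0\le j<N$, lie in $\mathcal W$. For $a\in\mathbb R^N$, put $\sigma=\sum_ja_j\sigma_j$ and $f(z)=\sum_ja_j\phi(Nz-j)$. The supports are disjoint, so $\int f\,\mathrm d\sigma\asymp|a|^2$ and

$$
\int\frac{|\hat f|^2}{S}\lesssim N^{2s}\int|\hat f|^2\big(1+|\omega/N|^{2q}\big)\lesssim N^{2s-1}|a|^2 .
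$$

Parseval's identity and Cauchy–Schwarz give $\|\sigma\|^2\gtrsim N^{1-2s}|a|^2$. With (9), we obtain $d_n\asymp n^{1/2-s}$ and $\rho_j\asymp j^{-s}$. Thus $\Lambda(\delta)\asymp\delta^{-1/s}$. Theorem 5.1 gives the upper bound, and Theorem 5.4 with $N=n(16\delta)$ gives the lower bound.

*(b)* Polynomial interpolation of $e^{\mathrm i\omega z}$ at $n$ nodes in $[0,1]$ has error at most $2|\omega|^n/n!$. As in (a),

$$
d_n^2\lesssim(n!)^{-2}\int\omega^{2n}S(\omega)\,\mathrm d\omega\le e^{-n\ln n+O(n)}.
$$

Conversely, let $\sigma_j$ be the unit mass at $j/N$ minus the unit mass at $0$, for $1\le j\le N$. For $\sigma=\sum_ja_j\sigma_j$ we have $\hat\sigma(\omega)=\Pi(e^{\mathrm i\omega/N})$, where $\Pi$ is a polynomial of degree at most $N$ with nonconstant coefficients $a_1,\dots,a_N$.

Fix $\omega_0\in[0,\frac1{N+1}]$ and put $\omega_l=\omega_0+\frac l{N+1}$ for $0\le l\le N$. The points $e^{\mathrm i\omega_l/N}$ have mutual distances $\gtrsim N^{-2}$. Lagrange's formula therefore gives

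$$|a|^2\le e^{O(N\ln N)}\sum_l|\hat\sigma(\omega_l)|^2 .$$

Integrating over $\omega_0$ shows that $\|\sigma\|^2\gtrsim\int_0^1|\hat\sigma|^2\ge e^{-O(N\ln N)}|a|^2$.

With (9), we obtain $\ln(1/\rho_j)\asymp j\ln j$ for large $j$. Writing $L=\ln(1/\delta)$, it follows that $n(\delta)\asymp n(\sqrt\delta)\asymp L/\ln L$ and $\Lambda(\delta)\lesssim L^2/\ln L$. Theorem 5.1 gives the upper bound, and Theorem 5.4 with $N=n(\sqrt\delta)$ gives the lower bound. ∎
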